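\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qn}[1]{\lVert #1\rVert_{(q)}}
\newcommand{\nn}[1]{\lVert #1\rVert_{n}}
\newcommand{\tauT}{\tau_{\mathrm T}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A sharp limit on the number of covariates for valid and efficient
causal inference with convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks can fit nuisance functions with a bounded second
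Fourier moment just fast enough for efficient inference on an average causal
effect. The known margin over the rate $n^{-1/4}$ disappears once the number
$d$ of covariates is of order $\log n$. We determine how large $d$ can really
be. Over a fixed ball of such functions, the minimax error for the average
causal effect, and for the effect among the treated, has the exact order
$\min[1,\,n^{-1/2}\{1+(\log d)^{3/2}/\log(nd)\}]$. Uniformly valid normal
inference at the root-$n$ scale is possible if and only if
$\log d=o\{(\log n)^{2/3}\}$. Throughout this range it is delivered, with
efficient variance and without sample splitting, by augmented inverse
probability weighting with constrained convolutional networks. Outside the
range no estimator delivers it, even if the covariates are known to be uniform.
We solve the problem for Fourier moments of every order $q\ge1$. For $q=1$ the
condition becomes $d=o\{(\log n/\log\log n)^2\}$.
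\end{abstract}

\section{Introduction}

Register data record long pre-treatment histories, and convolutional neural
networks (CNN) are a natural tool for adjusting for them.
\citet{ghasempour2023} justified this use by proving that CNN fits converge
fast enough for the augmented inverse probability weighting (AIPW) estimator
\citep{robins1994} to give efficient and uniformly valid inference. Their
argument combines the estimation bound of \citet{farrell2021} with the
approximation results of \citet{klusowski2018} and \citet{zhou2020}. They assume
more than $2+d/2$ bounded derivatives, where $d$ is the number of covariates.
The role of this assumption is to bound the Fourier moment
$\int|\omega|_1^2|\hat F(\omega)|\,d\omega$ of an extension $F$ of each nuisance
function. For fixed $d$, their bound on the mean squared error of the fits has
the form
\begin{equation}\label{margin}
 n^{-1/2}\times n^{-1/(4d+8)}\times\text{a power of }\log n .
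\end{equation}
Their inference requires $o(n^{-1/2})$, and therefore rests on the middle
factor. In their study of early retirement, with $80$ time-structured covariates
and about $10^5$ individuals, this factor exceeds $0.96$. If $d$ grows, it
outweighs the logarithms only when $d=O(\log n/\log\log n)$.

In this paper we find how far the result extends in $d$ when the Fourier moment
is held bounded. The limit is far beyond what \eqref{margin} suggests. Uniformly
valid normal inference at the root-$n$ scale is possible if and only if
\begin{equation}\label{threshold}
 \log d=o\{(\log n)^{2/3}\}.
\end{equation}
Thus $d$ may exceed every power of $\log n$, but it may not be a power of $n$.
Sufficiency is shown with a constrained subset of the CNN class of
\citet{ghasempour2023}. Necessity holds for all estimators. We also obtain the
minimax error up to constant factors, for all $n$ and $d$ and for Fourier
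moments of every order $q\geq 1$.

Fourier moment classes go back to \citet{barron1993}, and their use to obtain
the rate $o(n^{-1/4})$ goes back to \citet{chen1999}. The closest earlier work
on inference is \citet{chen2020}. They treat a wider range of causal parameters
and prove efficiency when $d\le c\log n/\log\log n$. They use a first moment
with the Euclidean norm of the frequency, which gives a larger ball than ours.
We know of no earlier result that allows $d/\log n\to\infty$ over the balls
considered here, nor of a matching impossibility result. For regression,
\citet{klusowski2017} give lower bounds that depend on $d$, and \citet{ma2026}
find the minimax exponent for fixed $d$. A lower bound for regression does not
in general limit inference on a causal effect. The root-$n$ rate can survive
nuisance rates slower than $n^{-1/4}$, both under H\"older smoothness
\citep{robins2009} and under approximate sparsity \citep{bradic2019}. We show
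that no such gain moves the threshold \eqref{threshold}.

Section~2 gives the model, the estimator and the results. Section~3 discusses
their scope. All proofs are in the Appendix.

\section{Theory and method}

\subsection{Causal parameters and the statistical model}

Let $T$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and
$X\in\Omega=[-1,1]^d$ the covariates. We observe $n$ independent copies
$(y_i,t_i,x_i)$ of $(Y,T,X)$, where $Y=Y(T)$ and $n,d\ge2$. The letter $\theta$
stands for either of the average effects
\[
 \tau=\E\{Y(1)-Y(0)\},\qquad \tauT=\E\{Y(1)-Y(0)\mid T=1\}.
\]
The nuisance functions are $p(x)=\PP(T=1\mid X=x)$ and
$\mu_t(x)=\E\{Y(t)\mid X=x\}$. We write $\E_n$ for the sample mean and
$\nn f^2=\E_n[f(x_i)^2]$.

Fix $q\ge1$, $B\ge1$ and $0<\eta\le1/4$. Unless stated otherwise, the positive
constants $c$ and $C$ depend only on these three numbers. For a real function
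$f$ on $\Omega$, define the spectral Barron norm
\[
 \qn f=\inf\Big\{\int(1+|\omega|_1)^q\,|\nu|(d\omega):\
 f(x)=\int e^{i\omega\cdot x}\nu(d\omega)\text{ for }x\in\Omega\Big\},
\]
where $\nu$ ranges over complex Borel measures on $\R^d$. The order $q=2$
corresponds to the moment used by \citet{ghasempour2023}. The norm is countably
subadditive and satisfies
\begin{equation}\label{algebra}
 \|f\|_\infty\le\qn f,\qquad \qn{fg}\le\qn f\qn g,\qquad
 \qn{\cos(\omega\cdot x+\phi)}\le(1+|\omega|_1)^q .
\end{equation}
The second inequality follows by convolving the representing measures.

\begin{assumption}\label{model}
For $t=0,1$:
\begin{enumerate}
\item[a.] $Y(t)$ is independent of $T$ given $X$, and $\eta\le p\le1-\eta$.
\item[b.] $|Y(t)|\le1$ and $\Var\{Y(t)\mid X\}\ge\eta$.
\item[c.] $\qn p\le B$ and $\qn{\mu_t}\le B$.
\end{enumerate}
\end{assumption}

Let $\mathcal P_d$ be the set of distributions that satisfy
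Assumption~\ref{model}. The law of $X$ on $\Omega$ is unrestricted. Given a
sequence $d=d_n$, we say that \emph{normal inference is possible} if there are
statistics $\tilde\theta$ and $\tilde V>0$, with $\tilde V=O_P(1)$ uniformly
over $\mathcal P_d$, such that
\begin{equation}\label{normal}
 \sup_{P\in\mathcal P_d}\ \sup_{z\in\R}\
 \Big|\PP_P\big\{\sqrt n\,(\tilde\theta-\theta)/\tilde V^{1/2}\le z\big\}
 -\Phi(z)\Big|\longrightarrow0 .
\end{equation}
The usual Wald intervals then have uniformly correct asymptotic coverage.

Both parameters have the form $\theta=\E\psi/\E J$, with
\begin{align*}
 J&=1,& \psi&=\mu_1-\mu_0+\frac{T(Y-\mu_1)}{p}-\frac{(1-T)(Y-\mu_0)}{1-p}
 &&\text{for }\tau,\\
 J&=T,& \psi&=T(Y-\mu_0)-\frac{(1-T)\,p\,(Y-\mu_0)}{1-p}&&\text{for }\tauT .
\end{align*}
The efficient influence function in the nonparametric model is
$\varphi=(\psi-\theta J)/\E J$, and $V=\E\varphi^2$ is the efficiency bound
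\citep{hahn1998}. Let $\hat\psi$ be $\psi$ with fitted nuisance functions, and
let $\hat J=\max(\E_nJ,\eta/2)$. The AIPW estimator and its variance estimator
are
\begin{equation}\label{aipw}
 \hat\theta=\E_n\hat\psi/\hat J,\qquad
 \hat V=\E_n[(\hat\psi-\hat\theta J)^2]/\hat J^2 ,
\end{equation}
where $\hat V$ is replaced by $1$ should it vanish.

\subsection{Constrained convolutional neural networks}

We use the architecture of \citet{ghasempour2023}, which has $E$ parallel
channels of depth $L$ and filters of length $S+1$, with $2\le S\le d$. Channel
$e$ computes
\[
 h_e^0=x,\qquad h_e^l=\sigma(W_e^lh_e^{l-1}-b_e^l)\in\R^{d+lS},
 \quad l=1,\dots,L .
\]
Here $\sigma(u)=\max(u,0)$, and $W_e^l$ is the Toeplitz matrix of full
convolution with a filter. For $l<L$, all entries of $b_e^l$ other than the
first $S$ and the last $S$ are equal. The class $\mathcal C$ consists of the
functions $\sum_{e\le E}c_e\cdot h_e^L(x)$.

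We control the complexity of the fit through its weights. Let $\cos_n$ be the
piecewise linear interpolant of the cosine at the integer multiples of
$(Bn)^{-1/2}$. Let $\mathcal F$ be the set of functions
\begin{equation}\label{sieve}
 \sum_{j=1}^Na_j\cos_n(\omega_j\cdot x+\phi_j)
 \quad\text{with}\quad \sum_{j=1}^N|a_j|(1+|\omega_j|_1)^q\le2B,
\end{equation}
where $|\omega_j|_1\le8Bn$ and $0\le\phi_j\le2\pi$.

\begin{prop}\label{cnn}
Let $N\ge C_0\,dn^2\log n$, where $C_0=C_0(B)$ is large enough.
\begin{enumerate}
\item[a.] Every $f$ with $\qn f\le B$ is within $1/n$ of $\mathcal F$ in
supremum norm.
\item[b.] Every member of $\mathcal F$ is within $1/n$ of some $f$ with
$\qn f\le2B$.
\item[c.] If $L\ge(d-1)/(S-1)$ and $E\ge C_0Nn^{3/2}$, then
$\mathcal F\subset\mathcal C$.
\end{enumerate}
\end{prop}

Fix any such $N$. Using the whole sample, take any measurable choice of
\begin{equation}\label{fits}
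 \hat\mu_t\in\argmin_{f\in\mathcal F}\sum_{i:\,t_i=t}\{y_i-f(x_i)\}^2,\qquad
 \tilde p\in\argmin_{f\in\mathcal F}\sum_{i=1}^n\{t_i-f(x_i)\}^2 .
\end{equation}
Minimizers exist because the parameters in \eqref{sieve} range over a compact
set. Let $\hat p$ be $\tilde p$ truncated to $[\eta/2,1-\eta/2]$.

\subsection{Main results}

All our results are expressed through one number. Put
\begin{equation}\label{rho}
 \rho=\lambda^{1-q}\sqrt{H(d/\lambda^2)},\qquad
 \lambda=\Big\lceil\frac{\log n}{\log(2d)}\Big\rceil,
\end{equation}
where $H(u)=(1+u)\log(1+u)-u\log u$. The function $H$ increases from $H(0)=0$
and grows like $\log u$. We first bound the empirical processes that arise in
the nuisance fits and in the AIPW remainder.

\begin{theorem}\label{process}
Fix any $x_1,\dots,x_n\in\Omega$, and let $e_1,\dots,e_n$ be independent
centered variables in $[-1,1]$. For all $A,\kappa>0$,
\[
 \E\sup_{\qn f\le A}\Big\{\big|\E_n[e_if(x_i)]\big|-\kappa\nn f^2\Big\}
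 \le C\,(A+\kappa^{-1})\frac{\rho}{\sqrt n},
\]
where $C$ depends only on $q$.
\end{theorem}

This gives the following guarantee for CNN-based AIPW estimation.

\begin{theorem}\label{upper}
For every $P\in\mathcal P_d$, the estimators \eqref{aipw} and \eqref{fits}
satisfy
\[
 \E\nn{\hat p-p}^2+\sum_{t=0}^1\E\nn{\hat\mu_t-\mu_t}^2
 \le\frac{C\rho}{\sqrt n},\qquad
 \E\big|\hat\theta-\theta-\E_n\varphi\big|\le\frac{C\rho}{\sqrt n}.
\]
If $n\to\infty$ and $\rho\to0$, then $\sup_{P}\E|\hat V-V|\to0$ and
$(\hat\theta,\hat V)$ satisfies \eqref{normal}.
\end{theorem}

The next result shows that an effect as large as this remainder can go
undetected. Let $P_0\in\mathcal P_d$ be the law under which $X$, $T$, $Y(0)$ and
$Y(1)$ are independent and uniform on $\Omega$, $\{0,1\}$, $\{-1,1\}$ and
$\{-1,1\}$, respectively. Then $\theta(P_0)=0$.

\begin{theorem}\label{lower}
For every $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon$
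and $q$, with the following property. Let $n\ge n_0$, $\rho\ge\epsilon$ and
$0<\Delta\le c\min(1,\rho/\sqrt n)$. Then there is a finite family
$(P_h)$ in $\mathcal P_d$ such that:
\begin{enumerate}
\item[a.] under each $P_h$, $X$ is uniform on $\Omega$ and
$\Delta\le\theta(P_h)\le2\Delta$;
\item[b.] the law of the observed sample under $P_0$, and the average of its
laws under the $P_h$, are within $n^{-1/2}$ in total variation.
\end{enumerate}
\end{theorem}

Combining the two bounds gives the main result.

\begin{theorem}\label{main}
Let $\theta$ be $\tau$ or $\tauT$. In parts b--d, let $d=d_n$ and $n\to\infty$.
\begin{enumerate}
\item[a.] For all $n,d\ge2$, with the infimum taken over all estimators,
\[
 c\min\Big(1,\frac{1+\rho}{\sqrt n}\Big)\le
 \inf_{\tilde\theta}\sup_{P\in\mathcal P_d}\E_P|\tilde\theta-\theta|
 \le C\min\Big(1,\frac{1+\rho}{\sqrt n}\Big).
\]
The estimator $\hat\theta$ attains the upper bound.
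\item[b.] Normal inference is possible if and only if $\rho\to0$.
\item[c.] If $\rho\to\infty$, every confidence interval whose length is
uniformly $O_P(n^{-1/2})$ has worst-case coverage tending to zero.
\item[d.] The condition $\rho\to0$ is equivalent to
\[
 \log d=o\big\{(\log n)^{(2q-2)/(2q-1)}\big\}\ \text{ if }q>1,\qquad
 d=o\Big\{\Big(\frac{\log n}{\log\log n}\Big)^2\Big\}\ \text{ if }q=1 .
\]
The condition $\rho=O(1)$ is equivalent to the same statements with $O$ in place
of $o$. For $q>1$, uniformly in $n$ and $d$,
\[
 1+\rho\asymp1+(\log d)^{q-1/2}/\{\log(nd)\}^{q-1}.
\]
\end{enumerate}
All statements remain true if $X$ is known to be uniform on $\Omega$.
\end{theorem}

\begin{remark}
The exponent $2/3$ for $q=2$ arises as follows. Polynomials of degree below
$\lambda/4$ span at most $n^{1/4}$ dimensions, so they cost almost nothing to
fit. They absorb all frequencies with $|\omega|_1\le c\lambda$. The remaining
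frequencies have total amplitude $O(\lambda^{-2})$, and the sinusoids with
$|\omega|_1\asymp\lambda$ have Gaussian width about $\lambda\sqrt{\log d}$. The
product is $\sqrt{\log d}/\lambda\approx(\log d)^{3/2}/\log n$.
\end{remark}

\begin{remark}
For their regression bounds, \citet{klusowski2017} use two separate families:
sinusoids with integer frequencies, and Hermite ridge functions with sparse unit
directions. In our ball the first family yields a term of order
$\lambda^{1/2-q}\sqrt{\log d}$, which near the threshold is smaller than $\rho$
by about $\sqrt\lambda$. Theorem~\ref{lower} multiplies functions of the two
types. A sinusoid in about $\lambda$ coordinates makes the perturbations
orthogonal. A second factor, spread over $\lambda^2$ coordinates, supplies the
missing entropy and changes the spectral norm by only a constant factor.
\end{remark}

\section{Discussion}

The margin in \eqref{margin} understates the range in which efficient inference
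is possible. Under a bounded second Fourier moment the range is
\eqref{threshold}, and AIPW with constrained CNN fits covers all of it. Since
the lower bound concerns every estimator, the range cannot be extended by
another architecture, by sample splitting or by higher order bias corrections.
Higher Fourier moments do extend it, but no fixed order allows $d$ to be a power
of $n$.

The results have three limitations. First, the radius $B$ is fixed as $d$ grows.
The Sobolev ball of \citet{ghasempour2023} lies in a spectral ball of order $2$,
but with a radius that depends on $d$. Our threshold therefore concerns the
Fourier condition on which their proof rests, and not the Sobolev unit ball.
Second, the estimator uses $q$, $B$ and $\eta$, and assumes that the constrained
least squares problems are solved. We make no claim about computation or about
unconstrained training. Third, the constants are not optimized, so the results
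do not certify coverage in a particular data set.

\section{Appendix}

The function $H$ is increasing and concave with $H(0)=0$. Hence
$H(tu)\le tH(u)$ for $t\ge1$. We also use the elementary bounds
\begin{equation}\label{Hfacts}
 \log(1+u)\le H(u)\le1+\log(1+u),\qquad \log\binom{a+m}{m}\le mH(a/m).
\end{equation}
Since $\lambda^2H(d/\lambda^2)\ge H(d)\ge\log(2d)\geq 1$ and
$\lambda\le1+\log n$, we have
\begin{equation}\label{rhobig}
 \rho\ge\lambda^{-q}\sqrt{\log(2d)}\ge\lambda^{-q}\ge c\,n^{-1/4}.
\end{equation}
By polar decomposition, a real function represented by $\nu$ can be written as
\begin{equation}\label{polar}
 f(x)=\int\cos\{\omega\cdot x+\phi(\omega)\}\,|\nu|(d\omega),\qquad
 0\le\phi(\omega)\le2\pi .
\end{equation}

\subsection{Proof of Proposition \ref{cnn}}

\begin{proof}
Linear interpolation gives $\|\cos_n-\cos\|_\infty\le1/(8Bn)$. Replacing
$\cos_n$ by $\cos$ in \eqref{sieve} therefore changes the function by at most
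$1/(4n)$. Together with \eqref{algebra}, this proves b.

For a, we use the sampling argument of \citet{barron1993}. Choose $\nu$ in
\eqref{polar} with $\int(1+|\omega|_1)^q\,d|\nu|\le2B$. Removing the frequencies
with $|\omega|_1>8Bn$ changes $f$ by at most $1/(4n)$. Call the result $f_1$,
and let $A\le2B$ be the remaining mass of $(1+|\omega|_1)^q\,d|\nu|$. We may
assume $A>0$. Draw $\omega_1,\dots,\omega_N$ independently from this measure
divided by $A$, and put
\[
 f_2(x)=\frac AN\sum_{j=1}^N
 \frac{\cos\{\omega_j\cdot x+\phi(\omega_j)\}}{(1+|\omega_j|_1)^q}.
\]
The coefficients satisfy the constraint in \eqref{sieve}, and $\E f_2=f_1$. Both
functions are $2B$-Lipschitz for the maximum norm. Take a $1/(32Bn)$-net of
$\Omega$ with at most $(Cn)^d$ points. By Hoeffding's inequality and a union
bound, some draw has $|f_2-f_1|\le1/(8n)$ on the net. Then
$\|f_2-f_1\|_\infty\le1/(4n)$, and replacing $\cos$ by $\cos_n$ proves a.

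On the interval $|u|\le8Bn+2\pi$, the function $\cos_n$ is a linear combination
of $O(n^{3/2})$ functions $\sigma(u-t)$. For c it thus suffices to compute
$\sigma(\omega\cdot x-t)$ with one channel, which we do as in \citet{zhou2020}.
Factor $\sum_j\omega_jz^{d-j}$ into real polynomials of degree at most two.
Group these into $L$ factors of degree at most $S$, padding with the constant
$1$, and use their coefficients as filters. Coordinate $d$ of $W^L\cdots W^1x$
is then $\omega\cdot x$. For $l<L$ let
$b^l=\gamma_{l-1}W^l\mathbf 1-\gamma_l\mathbf 1$, with $\gamma_0=0$ and
$\gamma_l$ large. These biases have equal middle entries, and they give
$h^l=W^l\cdots W^1x+\gamma_l\mathbf 1$ on $\Omega$. Finally, take
$b^L=\gamma_{L-1}W^L\mathbf 1+t\mathbf 1$ and read off coordinate $d$.
\end{proof}

\subsection{Proof of Theorem \ref{process}}

Let $\xi$ be a standard Gaussian vector in $\R^n$. Write
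$G(f)=G_\xi(f)=n^{-1/2}\sum_i\xi_if(x_i)$ and $\ell_\omega(x)=\omega\cdot x$.
The map $\xi\mapsto G_\xi(f)$ is $\nn f$-Lipschitz. We use two standard facts
\citep[see][]{vershynin2018,boucheron2013}.
\begin{enumerate}
\item[(G1)] If $g$ is $a$-Lipschitz on an interval containing the values of all
functions in a set $\mathcal A$, then
$\E\sup_{f\in\mathcal A}G(g\circ f)\le a\,\E\sup_{f\in\mathcal A}G(f)$. This
follows from the Sudakov--Fernique inequality.
\item[(G2)] An $a$-Lipschitz function $F$ of $\xi$ satisfies
$\E e^{t(F-\E F)}\le e^{t^2a^2/2}$ for all $t$. In particular $\Var F\le a^2$.
For $M$ such functions, $\E\max_jF_j\le\max_j\E F_j+a\sqrt{2\log M}$.
\end{enumerate}
The first lemma uses a localized form of Maurey's sampling argument, as in
\citet{bellec2019}.

\begin{lemma}\label{band}
For $R\ge1$ and an absolute constant $C$,
\[
 \E\sup_{|\omega|_1\le R,\ \phi\in\R}G\{\cos(\ell_\omega+\phi)\}
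 \le CR\sqrt{H(d/R^2)} .
\]
\end{lemma}

\begin{proof}
Let $m=\lceil R^2\rceil$. Let $\mathcal N$ be the set of averages of $m$
vectors, each equal to zero or to $\pm R$ times a coordinate vector. By
\eqref{Hfacts},
\[
 1\le\Lambda:=\log|\mathcal N|\le mH(2d/m)\le4R^2H(d/R^2).
\]
Given $|\omega|_1\le R$, let $\hat\omega\in\mathcal N$ be the average of $m$
independent such vectors with mean $\omega$. Then
$\E_{\hat\omega}\nn{\ell_{\hat\omega-\omega}}^2\le R^2/m\le1$. Hence the sets
\[
 \mathcal A_v=\{\omega:|\omega|_1\le R,\ \nn{\ell_{\omega-v}}\le1\},\qquad
 v\in\mathcal N,
\]
cover the ball $|\omega|_1\le R$. Put
$Z_v=\max_{v'\in\mathcal N}G(\ell_{v'-v})/\nn{\ell_{v'-v}}$, with $0/0=0$. Then
$Z_v\ge0$ and $\E Z_v\le\sqrt{2\Lambda}$. For $\omega\in\mathcal A_v$,
\[
 G(\ell_{\omega-v})=\E_{\hat\omega}G(\ell_{\hat\omega-v})
 \le Z_v\,\E_{\hat\omega}\nn{\ell_{\hat\omega-v}}\le\sqrt2\,Z_v .
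\]
As $\E G(\ell_v)=0$, we get
$\E\sup_{\mathcal A_v}G(\ell_\omega)\le2\sqrt\Lambda$.

For $g\in\{\pm\cos,\pm\sin\}$ let
$M_{v,g}=\sup_{\mathcal A_v}G(g\circ\ell_\omega)$. By (G1),
$\E M_{v,g}\le2\sqrt\Lambda$. Each $M_{v,g}$ is $1$-Lipschitz in $\xi$, so (G2)
gives $\E\max_{v,g}M_{v,g}\le C\sqrt\Lambda$. By the addition formula for the
cosine, the supremum in the lemma is at most $\sqrt2\max_{v,g}M_{v,g}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{process}]
Let $k=\lceil\lambda/4\rceil$ and $R_j=2^jk/8$ for $j\ge0$. The polynomials of
degree less than $k$ form a space of dimension at most
\begin{equation}\label{dimension}
 (2d)^{k-1}\le(2d)^{(\lambda-1)/4}\le n^{1/4}.
\end{equation}
Let $u_1$ and $u_2$ be $\cos$ and $\sin$ minus their Taylor polynomials of
degree $k-1$ at zero. Define
\[
 r_{\omega,\phi}=(1+|\omega|_1)^{-q}\times
 \begin{cases}
 (\cos\phi)\,u_1\circ\ell_\omega-(\sin\phi)\,u_2\circ\ell_\omega,
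   &1+|\omega|_1\le R_0,\\
 \cos(\ell_\omega+\phi),&1+|\omega|_1>R_0,
 \end{cases}
\]
and $\Gamma(\xi)=\sup_{\omega,\phi}G_\xi(r_{\omega,\phi})$. We claim that
\begin{equation}\label{Gamma}
 \E\Gamma(\xi)\le C\rho .
\end{equation}

Consider first the frequencies with $1+|\omega|_1\le R_0$, if there are any.
Their contribution is at most the sum of the four suprema
$\sup_{|\omega|_1\le R_0}G(\pm u_i\circ\ell_\omega)$, which are nonnegative
because $u_i(0)=0$. On $[-R_0,R_0]$, both $u_i$ have Lipschitz constant at most
$R_0^{k-1}/(k-1)!$. Moreover,
$\E\sup_{|\omega|_1\le R_0}G(\ell_\omega)\le R_0\sqrt{2\log(2d)}$. By (G1) and
\eqref{rhobig}, each of the four suprema has mean at most
\[
 \frac{R_0^k}{(k-1)!}\sqrt{2\log(2d)}\le k(e/8)^k\sqrt{2\log(2d)}
 \le C\lambda^{-q}\sqrt{\log(2d)}\le C\rho .
\]

Next, for $j\ge1$, let $Z_j$ be the supremum of $G(r_{\omega,\phi})$ over
$R_{j-1}<1+|\omega|_1\le R_j$ and all $\phi$. We omit those $j$ for which this
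range is empty, so that $R_j\ge1$ and $Z_j\ge0$. The function
$R\mapsto R^{1-q}\sqrt{H(d/R^2)}$ is decreasing, and $R_j\ge\lambda/32$.
Lemma~\ref{band} therefore gives
\[
 \E Z_j\le CR_j^{1-q}\sqrt{H(d/R_j^2)}\le C\rho .
\]
By (G2), $\Var Z_j\le R_{j-1}^{-2q}$. Hence
\[
 \E\sup_jZ_j\le\sup_j\E Z_j+\sum_j\E|Z_j-\E Z_j|
 \le C\rho+C\lambda^{-q}\le C\rho ,
\]
which proves \eqref{Gamma}.

Let $\Pi$ be the orthogonal projection in $\R^n$ onto the vectors of values, at
$x_1,\dots,x_n$, of polynomials of degree less than $k$. By \eqref{polar}, $f$
differs by such a polynomial from
$\int r_{\omega,\phi(\omega)}(1+|\omega|_1)^q\,|\nu|(d\omega)$. Thus
$\qn f\le A$ implies
\[
 G_\xi(f)=G_{\Pi\xi}(f)+G_{\xi-\Pi\xi}(f)
 \le|\Pi\xi|_2\nn f+A\,\Gamma(\xi-\Pi\xi).
\]
The function $\Gamma$ is convex, and $\Pi\xi$ is centered and independent of
$\xi-\Pi\xi$. Jensen's inequality gives
$\E\Gamma(\xi-\Pi\xi)\le\E\Gamma(\xi)$.

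Finally, let $\Psi(e)$ denote the supremum in the theorem. It is convex in $e$,
and the absolute value can be dropped by symmetry of the ball. A centered
variable in $[-1,1]$ is dominated in convex order by a random sign. A random
sign is in turn dominated by $\sqrt{\pi/2}\,\xi_i$, because it is the
conditional mean of that variable given its sign. Replacing the coordinates one
at a time, and then maximizing over $\nn f$, we obtain
\[
 \E\Psi(e)\le\E\Psi\big(\sqrt{\pi/2}\,\xi\big)
 \le\frac{\pi\,\E|\Pi\xi|_2^2}{8\kappa n}+\frac{CA\rho}{\sqrt n}.
\]
By \eqref{dimension} and \eqref{rhobig},
$\E|\Pi\xi|_2^2/n\le n^{-3/4}\le C\rho/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
Put $\delta=\rho/\sqrt n$, so that $1/n\le C\delta$ by \eqref{rhobig}. Let
$u=\tilde p-p$ and $D_t=\hat\mu_t-\mu_t$, and let $g$ be any of $u$, $D_t$ and
$D_t^2$. By Proposition~\ref{cnn}b and \eqref{algebra}, $g$ is within $C/n$ of a
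function of norm at most $C$. Suppose that the $e_i$ are bounded by $C$ and are
independent and centered given $x_1,\dots,x_n$. Theorem~\ref{process}, applied
conditionally on the covariates, gives for every fixed $\kappa>0$
\begin{equation}\label{star}
 \E\big|\E_n[e_ig(x_i)]\big|\le\kappa\,\E\nn g^2+C_\kappa\delta .
\end{equation}
The dependence of $g$ on the sample causes no difficulty, since the theorem
bounds a supremum.

\emph{Nuisance fits.} By \eqref{fits} and Proposition~\ref{cnn}a,
\[
 \nn u^2\le2\E_n[(T-p)u]+C/n .
\]
Then \eqref{star} with $\kappa=1/4$ gives $\E\nn u^2\le C\delta$. The same bound
holds for $\hat p-p$, since $|\hat p-p|\le|u|$.

Let $I=1\{T=t\}$ and $p_t=\E(I\mid X)\ge\eta$. In the same way,
$\E_n[ID_t^2]\le2\E_n[I(Y-\mu_t)D_t]+C/n$. Hence
\[
 \eta\nn{D_t}^2\le2\E_n[I(Y-\mu_t)D_t]+\E_n[(p_t-I)D_t^2]+C/n .
\]
Both $I(Y-\mu_t)$ and $p_t-I$ are centered given $X$, and
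$\nn{D_t^2}\le C\nn{D_t}$. Applying \eqref{star} twice with a small $\kappa$
gives $\E\nn{D_t}^2\le C\delta$.

\emph{AIPW remainder.} Apart from the term $TY$, which involves no fit, each
score $\psi$ is a signed sum of at most two terms
\[
 m=J\mu_t+I\,w(p)(Y-\mu_t).
\]
For $\tau$, the weight $w(p)$ is $1/p$ when $t=1$ and $1/(1-p)$ when $t=0$. For
$\tauT$, we have $t=0$ and $w(p)=p/(1-p)$. In every case $J-Iw(p)$ is centered
given $X$. Truncation changes $\tilde p$ only where $|u|>\eta/2$, so
$|\hat p-\tilde p|\le2u^2/\eta$. Taylor's formula on $[\eta/2,1-\eta/2]$ gives
\[
 \Big|\hat m-m-\{J-Iw(p)\}D_t-I(Y-\mu_t)w'(p)\,u\Big|\le C(u^2+D_t^2).
\]
We apply \eqref{star} to the two linear terms and use the bounds on the fits.
Since also $|\hat m-m|\le C(|u|+|D_t|)$, we obtain
\begin{equation}\label{scores}
 \E\big|\E_n[\hat\psi-\psi]\big|\le C\delta,\qquad
 \E\,\E_n[(\hat\psi-\psi)^2]\le C\delta .
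\end{equation}
Now write
\[
 \hat\theta-\theta-\E_n\varphi=\frac{\E_n[\hat\psi-\psi]}{\hat J}
 +\E_n[\psi-\theta J]\Big(\frac1{\hat J}-\frac1{\E J}\Big)
 +\theta\,\frac{\E_nJ-\hat J}{\hat J}.
\]
The second term has mean absolute value at most $C/n$, by the Cauchy--Schwarz
inequality. The third is bounded, and by Chebyshev's inequality it is nonzero
with probability at most $C/n$. With \eqref{scores}, this proves the second
bound of the theorem.

\emph{Inference.} All scores and $\hat\theta$ are bounded by $C$, and
$V\ge\E\Var(\varphi\mid X,T)\ge\eta^2$. If $\rho\to0$, then \eqref{scores} and
the bound just proved give $\E|\hat V-V|\to0$ and
$\sqrt n\,\E|\hat\theta-\theta-\E_n\varphi|\to0$, uniformly in $P$. The
Berry--Esseen theorem for $\E_n\varphi$ now gives \eqref{normal}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We perturb the propensity score and an outcome regression together, as in
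\citet{robins2009}. The next lemma provides the second factor of the
perturbations. Its exponential moment is bounded by the sub-Gaussian method used
for spiked matrix models \citep{perry2018}.

\begin{lemma}\label{modulator}
Let $k,b\ge1$ be integers, and divide the coordinates of $\R^{kb}$ into $k$
blocks of size $b$. Let $\mathcal W$ be the set of vectors with exactly one
nonzero entry in each block, equal to $\pm k^{-1/2}$. For $v$ uniform on
$[-1,1]^{kb}$, put
\[
 g_w(v)=\cos(w\cdot v)-\E\cos(w\cdot v),\qquad
 K(w,w')=\E\{g_w(v)g_{w'}(v)\}.
\]
Then $K(w,w)$ is the same for all $w\in\mathcal W$ and exceeds an absolute
positive constant. If $w$ and $w'$ are independent and uniform on $\mathcal W$,
then
\[
 \E\exp\{tK(w,w')\}\le\sqrt2\qquad\text{for }0\le t\le\tfrac14k\log(1+b).
\]
\end{lemma}

\begin{proof}
The law of $w\cdot v$ depends only on $k$. The variance of $\cos(w\cdot v)$ is
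positive for each $k$. By the central limit theorem it tends to
$\Var\{\cos Z\}>0$, where $Z\sim N(0,1/3)$. This proves the first claim.

Write $\sinc y=(\sin y)/y$ and $\alpha=\sinc(k^{-1/2})$, so that
$\E\cos(w\cdot v)=\alpha^k$. Since $1-1/(6k)\le\alpha\le1$, we have
$|\log\alpha|\le1/(5k)$. Euler's product
$\sinc y=\prod_{j\ge1}\{1-y^2/(\pi j)^2\}$, together with
$0<1-4z\le(1-z)^4$ for $0\le z<1/4$, gives
\[
 0<\sinc(2k^{-1/2})\le\alpha^4 .
\]
Let $N_+$ and $N_-$ count the coordinates where $w_jw_j'$ is positive and
negative, respectively, and put $U=N_+-N_-$. Then
\[
 \E_v\cos\{(w\pm w')\cdot v\}
 =\alpha^{2(k-N_+-N_-)}\{\sinc(2k^{-1/2})\}^{N_\pm}\le\alpha^{2k\pm2U}.
\]
Averaging over the two signs and using $|U|\le k$, we find
\[
 K(w,w')\le\alpha^{2k}\{\cosh(2U\log\alpha)-1\}\le U^2/k^2 .
\]

The variable $U$ is a sum of $k$ independent copies of a variable $\zeta$ with
$\PP(\zeta=1)=\PP(\zeta=-1)=1/(2b)$ and $\zeta=0$ otherwise. Put
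$\beta=\log(1+b)$. For $j\ge1$ we have $\beta^j/j!\le e^\beta-1=b$, and so
$\E\zeta^{2j}=1/b\le j!/\beta^j$. Since $(2j)!\ge2^j(j!)^2$, expanding the
exponential gives $\E e^{y\zeta}\le e^{y^2/(2\beta)}$ for all $y$. With an
independent standard normal $\xi$, it follows that
\[
 \E e^{tK(w,w')}\le\E e^{\beta U^2/(4k)}
 =\E e^{\xi U\sqrt{\beta/(2k)}}\le\E e^{\xi^2/4}=\sqrt2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In this proof, constants depend only on $\epsilon$ and $q$. From
$\rho\ge\epsilon$ we get $H(d/\lambda^2)\ge\epsilon^2$, and hence
$d\ge c\lambda^2$. As $\lambda\log(2d)\ge\log n$, we can make $d$ as large as we
wish by the choice of $n_0$. Put
\[
 d_1=\lfloor d/2\rfloor,\qquad k=\min(\lambda^2,d_1),\qquad
 b=\lfloor d_1/k\rfloor,\qquad \beta=\log(1+b).
\]
Then $k\ge c\lambda^2$ and $1+b\ge\max\{2,d/(3\lambda^2)\}$. By \eqref{Hfacts},
\begin{equation}\label{kbeta}
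 k\beta\ge c\lambda^2H(d/\lambda^2)=c\lambda^{2q}\rho^2 .
\end{equation}

\emph{The perturbations.} Let $X$ be uniform on $\Omega$. Let $u$ denote its
first $d_1$ coordinates and $v$ the next $kb$. For large $d$ we have
$d_1/(9\lambda)\ge c\sqrt d\ge(2d)^{1/3}$. The number of vectors
$m\in\{0,1\}^{d_1}$ with exactly $9\lambda$ ones is therefore at least
\[
 \{d_1/(9\lambda)\}^{9\lambda}\ge(2d)^{3\lambda}\ge n^3 .
\]
Choose disjoint sets $\mathcal M_1,\dots,\mathcal M_n$ of these vectors, each of
size $n^2$. The functions $\cos(\pi m\cdot u)$ have mean zero and second moment
$1/2$, and they are mutually orthogonal. Set
\[
 A=\frac1{8(31\lambda)^q},\qquad
 a=\min\Big\{A,\sqrt{\frac{k\beta}{3n}}\Big\},\qquad s=\lfloor A/a\rfloor .
\]
Then $1\le s\le n$ and $A/2\le sa\le A$. For a number $r\in(0,1]$ to be chosen
below, let
\begin{equation}\label{h}
 h(x)=ra\sum_{j=1}^s\cos(\pi m_j\cdot u)\,g_{w_j}(v),\qquad
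 m_j\in\mathcal M_j,\quad w_j\in\mathcal W .
\end{equation}
Our family is indexed by all choices of $(m_j,w_j)_{j\le s}$.

By the product formula for cosines, each summand in \eqref{h} is a combination
of three cosines whose coefficients have total absolute value at most $2$. Their
frequencies have $\ell_1$ norm at most $9\pi\lambda+\sqrt k\le30\lambda$. Hence
\begin{equation}\label{hnorm}
 \|h\|_\infty\le\qn h\le2sa(31\lambda)^q\le1/4 .
\end{equation}
Moreover, $\E h=0$ and $\E h^2=r^2Q$, where $Q=sa^2K(w,w)/2$ is the same for the
whole family. Lemma~\ref{modulator} and \eqref{kbeta} give
$Q\ge cAa\ge c\min(\lambda^{-2q},\rho/\sqrt n)$. If $\lambda\ge2$, then $2d<n$,
so both $\rho^2$ and $\lambda$ are at most $1+\log n$. In that case
$\rho/\sqrt n\le\lambda^{-2q}$ for $n\ge n_0$. Thus, whether or not $\lambda=1$,
\begin{equation}\label{Q}
 Q\ge c\min(1,\rho/\sqrt n).
\end{equation}

\emph{The distributions.} Under $P_h$, let $T\in\{0,1\}$ and
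$Y(0),Y(1)\in\{-1,1\}$ be independent given $X$, with
\[
 p=\frac{1-h}2,\qquad \mu_0=\frac h{1+h},\qquad \mu_1=0 .
\]
By \eqref{algebra} and \eqref{hnorm}, we have $\qn p\le5/8$ and
$\qn{\mu_0}\le\sum_{j\ge1}4^{-j}=1/3$. Also $3/8\le p\le5/8$, and the
conditional variances of the outcomes are at least $8/9$. So
$P_h\in\mathcal P_d$. Using $\E h=0$, we compute
\[
 \tau(P_h)=-\E\frac h{1+h}=\E\frac{h^2}{1+h},\qquad
 \tauT(P_h)=-\E\frac{(1-h)h}{1+h}=2\tau(P_h).
\]
Therefore $\frac45r^2Q\le\tau(P_h)\le\frac43r^2Q$. Choose $r$ so that
$\frac45r^2Q$ equals $\Delta$ when $\theta=\tau$, and $\Delta/2$ when
$\theta=\tauT$. By \eqref{Q}, $r\le1$ if the constant in the theorem is small
enough. This proves a.

\emph{Indistinguishability.} The likelihood ratio of one observation under $P_h$
with respect to $P_0$ is
\[
 L_h(y,t,x)=1+h(x)\{1-2t+(1-t)y\}.
\]
Under $P_0$, the expression in braces is independent of $X$ and has mean zero
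and second moment $3/2$. Let $h$ and $h'$ be two members of the family.
Orthogonality and the disjointness of the $\mathcal M_j$ give
\[
 0\le\E_{P_0}(L_hL_{h'})=1+\tfrac32\E(hh')
 =1+\tfrac34r^2a^2\sum_{j=1}^s1\{m_j=m_j'\}K(w_j,w_j').
\]
Now draw $h$ and $h'$ independently and uniformly. Let $\chi^2$ be the
chi-square divergence of the average law of the sample from its law under $P_0$.
Then
\begin{align*}
 1+\chi^2=\E_{h,h'}\{\E_{P_0}(L_hL_{h'})\}^n
 &\le\prod_{j=1}^s\E\exp\big[\tfrac34nr^2a^2\,1\{m_j=m_j'\}K(w_j,w_j')\big]\\
 &\le\{1+(\sqrt2-1)n^{-2}\}^s\le e^{1/n}.
\end{align*}
The second inequality uses $\PP(m_j=m_j')=n^{-2}$ and Lemma~\ref{modulator},
which applies because $\frac34nr^2a^2\le k\beta/4$. The total variation distance
is at most $\frac12\sqrt{\chi^2}\le n^{-1/2}$, which proves b.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Every distribution used for a lower bound below has uniform covariates, which
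gives the last assertion of the theorem.

\emph{Part a.} The upper bound follows from Theorem~\ref{upper}, because
$\E|\E_n\varphi|\le C/\sqrt n$ and $|\hat\theta|\le C$. For the lower bound,
first modify $P_0$ by setting $\mu_1=1/(2\sqrt n)$. This changes $\theta$ by
$1/(2\sqrt n)$, and the chi-square divergence between the laws of the sample is
at most $e^{1/8}-1$. Le Cam's two-point bound shows that the risk is at least
$c/\sqrt n$. This suffices if $\rho<1$ or $n<n_0$, where $n_0$ is taken from
Theorem~\ref{lower} with $\epsilon=1$. Otherwise, apply that theorem with the
largest permitted $\Delta$. The two error probabilities of the test
$1\{\tilde\theta>\Delta/2\}$ add up to at least $1-n^{-1/2}$. The risk is
therefore at least $\Delta(1-n^{-1/2})/4$.

\emph{Part b.} Sufficiency is Theorem~\ref{upper}. For necessity, suppose that
\eqref{normal} holds and that $\rho\ge\epsilon>0$ along a subsequence. Apply
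Theorem~\ref{lower} along it with $\Delta=\gamma/\sqrt n$, for a small fixed
$\gamma>0$. Put
\[
 Z=\sqrt n\,\tilde\theta/\tilde V^{1/2},\qquad Z'=Z-\gamma/\tilde V^{1/2}.
\]
By \eqref{normal}, $\E_{P_0}\arctan Z\to0$. Under each $P_h$, the variable $Z'$
is at least the statistic in \eqref{normal}. Hence
$\E_{P_h}\arctan Z'\ge-o(1)$ uniformly in $h$. By Theorem~\ref{lower}b, the same
inequality holds under $P_0$, so that
\[
 \E_{P_0}(\arctan Z-\arctan Z')\le o(1).
\]
The integrand is nonnegative. It exceeds a positive constant on the event
$\{|Z|\le M,\ \tilde V\le M\}$, which has probability at least $1/2$ for a large
fixed $M$ and all large $n$. This is a contradiction.

\emph{Part c.} Fix an integer $M$. Let $\Delta$ be the largest value permitted
in Theorem~\ref{lower} with $\epsilon=1$, and put $\Delta_j=3^{-j}\Delta$ for
$j=1,\dots,M$. The intervals $[\Delta_j,2\Delta_j]$ are separated by at least
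$\Delta_M$, and $\sqrt n\,\Delta_M\to\infty$. Under $P_0$, the confidence
interval meets at most one of them with probability tending to one. So for some
$j$ it meets $[\Delta_j,2\Delta_j]$ with probability at most $1/M+o(1)$. By
Theorem~\ref{lower} applied with $\Delta_j$, its coverage under some $P_h$ is at
most $1/M+o(1)$. Now let $M\to\infty$.

\emph{Part d.} Let $q>1$ and put $\rho_*^2=\lambda^{2-2q}\log(2d)$. By
\eqref{Hfacts},
\begin{equation}\label{compare}
 \rho^2/2\le\rho_*^2\le\rho^2+\lambda^{2-2q}\log(2\lambda^2).
\end{equation}
The last term is bounded, so $1+\rho\asymp1+\rho_*$. Since
$\lambda\asymp\log(nd)/\log d$, this gives the formula for $1+\rho$. If $\rho_*$
is bounded, then $\lambda\to\infty$, because
$\rho_*^2\ge\lambda^{1-2q}\log n$. The stated conditions on $d$ also imply
$\lambda\to\infty$. When $\lambda\to\infty$, the last term in \eqref{compare}
tends to zero and
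\[
 \rho_*^2\sim\{\log(2d)\}^{2q-1}/(\log n)^{2q-2}.
\]
Both equivalences follow.

Let $q=1$. Then $\rho$ tends to zero, or is bounded, exactly when $d/\lambda^2$
has the same property. Either property forces $\lambda\to\infty$, as do the
stated conditions on $d$. In that case $d/\lambda^2\sim F(d)/(\log n)^2$, where
$F(d)=d\log^2(2d)$. Put $d_*=(\log n/\log\log n)^2$. The function $F$ is
increasing, and $F(td_*)/(\log n)^2\to4t$ for every fixed $t>0$. Both
equivalences again follow.
\end{proof}

\end{document}
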